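# The Identification Capacity of Affine Poisson Channels: A Determinantal Formula for Molecular Mixture Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine Poisson channel describes a transmitter that releases a mixture of $N$ molecule types and a receiver that counts bindings at $K$ receptor types. Its identification capacity with a deterministic encoder has so far only been bounded, under sparsity, rank and orthogonality conditions on the affinity matrix. In this paper, we determine it without these conditions. We keep the standing assumptions of the model: peak and average release constraints, with channel gains, background intensities and non-zero affinities lying between positive constants. For every affinity matrix of rank $T$, we show that the logarithm of the largest codebook size equals $\log\Phi^*$ up to $\mathcal O(T(\log\log 8KN)^2)$. Here $\Phi^*$ is an explicit sum of subdeterminants, maximized over a release profile. This gives the exact capacity in the scale $2^{(T\log T)R}$ whenever $K$ and $N$ are polynomial in $T$. As consequences, we obtain the best possible upper bound in terms of dimensions and sparsity, the best possible lower bound for integer affinities, and the exact rate of random binary affinity matrices with $K=N^\kappa$, $\kappa<1$, and polynomially growing row weight.

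## I. Introduction

In identification [1], [2], the receiver does not reconstruct the transmitted message. It selects one message, unknown to the transmitter, and tests whether that message was sent. With a deterministic encoder, the number of identifiable messages is exponential in the block length $n$ for discrete memoryless channels. For Gaussian and Poisson channels it grows as $2^{(n\log n)R}$ [3]–[5].

For several years the optimal $R$ was known only up to a constant factor. Colomer, Deppe, Boche and Winter bounded it between a quarter and a half of the Minkowski dimension of the output set, for memoryless channels with finite output [6]. Building on galaxy codes [7], they then showed that $R=1/2$ for the Gaussian channel [8] and for the Bernoulli and memoryless Poisson channels [9]. Huffmann and Boche obtained $1/2$ for Gaussian noise with memory [10]. For a fixed Gaussian MIMO matrix of rank $r$, the bounds $r/4$ and $r/2$ are given in [11].

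Olfactory molecular communication (MC) leads to a different channel. A message is a mixture, and each receptor responds to several of its components [12]. Salariseddigh, Koeppl, Boche and Jamali [13] modeled this by the discrete affine Poisson channel (DAPC). Suppose that the affinity matrix is $K\times N$ with $K=N^\kappa$, has rank $T=K^\tau$, and has $\mathcal O(T^l)$ non-zero entries per row. For $l<1/4$, under a restriction on $\tau$ and an orthogonality condition, their main theorem states that

$$\frac12-\frac\kappa4-l\;\le\;\mathbb C_{\rm I}\;\le\;\begin{cases}\frac12+\kappa+3l,&\kappa<1,\\[1mm] \frac32+l,&\kappa=1,\end{cases}\tag{1}$$

in the scale $2^{(T\log T)R}$. To our knowledge, (1) has not been improved for general matrices. The memoryless results above do not apply, because the matrix grows with $N$ and every released molecule adds noise at all receptors that it binds.

Under the standing assumptions of [13], recalled in Section II, we make the following contributions.

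- **Exact Capacity:** For every affinity matrix, we determine the logarithm of the largest codebook size up to $\mathcal O(T(\log\log 8KN)^2)$. When $K,N\le T^{\mathcal O(1)}$, this gives the capacity and a strong converse. All channels covered by (1) are included.
- **Sharp Bounds:** We replace the upper bound in (1) by $\frac1{2\tau}+\frac12\min\{l,\frac1{\kappa\tau}-1\}$. For integer affinities, we replace the lower bound by $\frac{1-l}2$. Both values are attained. For real affinities, we show that the lower bound in (1) does not hold as stated.
- **Random Receptor Arrays:** For $\kappa<1$ and $l>0$, random binary matrices attain the new upper bound. Dense ones identify $N^{(1/2+o(1))K}$ mixtures.
- **Proof Novelty:** The main difficulty is the converse, since different codewords can produce very different noise levels. We show that, up to polylogarithmic factors, a matrix of rank $T$ produces only $2^{\mathcal O(T(\log\log 8KN)^2)}$ intensity profiles. A minimax argument then compares the codewords that share a profile with a single box of inputs.

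Several ingredients have earlier sources. Sums of subdeterminants appear as zonotope volumes in [13] and in the Shannon capacity of optical MIMO channels [14]. Intrinsic volumes are related to coding and metric entropy under Gaussian noise in [15]. The nested projection tests follow [7]–[9], the clustering step is the ball-growing argument used in [16], and the separation of codewords in the converse is as in [6]. Lemma 4 combines a variant of the Lewis position [17], [18] with Maurey's sampling argument [19]. The use of a small sample to index a set in Lemma 6 is in the spirit of the container method [20].

**Notations:** We write $[\![N]\!]=\{1,\dots,N\}$, $\log=\log_2$, and $\ln$ for the natural logarithm. Vector inequalities and square roots are entrywise, and a scalar in a vector inequality stands for a constant vector. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf J$ is an all-one matrix. A set is *$s$-separated* if its points have pairwise Euclidean distance at least $s$. For a set $\mathbb G$ of column indices, let $\operatorname{vol}(\mathbf B_{\mathbb G})=\det(\mathbf B_{\mathbb G}^\top\mathbf B_{\mathbb G})^{1/2}$, with value $1$ for $\mathbb G=\emptyset$. We use the Cauchy–Binet formula in the form

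$$\det\big(\mathbf I+\mathbf B\operatorname{diag}(\mathbf w)\mathbf B^\top\big)=\sum_{\mathbb G}\operatorname{vol}(\mathbf B_{\mathbb G})^2\prod_{n\in\mathbb G}w_n.\tag{2}$$

## II. System Model and Coding Preliminaries

We recall the channel of [13] and then define codes and capacity.

### A. Affine Poisson Channel

The transmitter chooses a vector of release rates from

$$\mathbb X=\Big\{\mathbf x\in[0,C_{\max}]^N:\ \textstyle\sum_n x_n\le NC_{\rm avg}\Big\}.$$

The receiver observes independent counts $Y_k\sim\operatorname{Pois}(\mu_k(\mathbf x))$, $k\in[\![K]\!]$, where

$$\boldsymbol\mu(\mathbf x)=\bar{\mathbf A}\mathbf x+\boldsymbol\lambda,\qquad \bar{\mathbf A}=\mathbf A\operatorname{diag}(\mathbf v).$$

Here $\mathbf A\in\mathbb R_+^{K\times N}$ is the affinity matrix, $\mathbf v$ holds the channel gains, and $\boldsymbol\lambda$ is the background intensity. The law of $\mathbf Y$ is denoted by $W(\cdot|\mathbf x)$.

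As in [13], we assume throughout that, for fixed positive constants,

- $v_{\min}\le v_n\le v_{\max}$ for all $n$;
- $\lambda_{\min}\le\lambda_k\le\lambda_{\max}$ for all $k$;
- every non-zero entry of $\mathbf A$ lies in $[A_{\min},A_{\max}]$.

The non-zero entries of $\bar{\mathbf A}$ thus lie in $[a_{\min},a_{\max}]$, where $a_{\min}=A_{\min}v_{\min}$ and $a_{\max}=A_{\max}v_{\max}$. We put $T=\operatorname{rank}\mathbf A\ge1$ and $L=\ln(8KN)$. The largest number of non-zero entries in a row is denoted by $F$.

### B. Identification Coding

**Definition 1.** An $(M,\varepsilon_1,\varepsilon_2)$ code consists of codewords $\mathbf c^1,\dots,\mathbf c^M\in\mathbb X$ and decoding sets $\mathcal Z_1,\dots,\mathcal Z_M\subseteq\mathbb N_0^K$ such that, for all $i\ne i'$,

$$W(\mathcal Z_i^c|\mathbf c^i)\le\varepsilon_1,\qquad W(\mathcal Z_i|\mathbf c^{i'})\le\varepsilon_2 .$$

These are the type I and type II errors. The largest possible $M$ is denoted by $M^*$. For a sequence of channels with $T\to\infty$, a rate $R\ge 0$ is achievable if, for all $\varepsilon_1,\varepsilon_2>0$, we have $M^*\ge2^{(T\log T)R}$ for all large $N$. The capacity $\mathbb C_{\rm I}$ is the supremum of the achievable rates.

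Implied constants, and the positive constants $c$ below, may depend on $\varepsilon_1,\varepsilon_2,C_{\max},C_{\rm avg}$ and the six bounds above. In Theorem 1 and its proof they depend on nothing else.

## III. Identification Capacity of the DAPC

Our analysis addresses three design questions.

- **Size of the Codebook:** How many mixtures can a given receptor array identify?
- **Use of the Molecules:** Should the transmitter use all available molecule types?
- **Choice of the Array:** Which affinity matrices are best and worst for given dimensions and sparsity?

We state the results first and then prove achievability and the converse.

### A. Main Results

For a *release profile* $\mathbf x\in\mathbb X$, define

$$\mathbf B(\mathbf x)=\operatorname{diag}(\boldsymbol\mu(\mathbf x))^{-1/2}\,\bar{\mathbf A}\,\operatorname{diag}(\mathbf x).$$

Its $n$-th column is the signal of molecule type $n$, measured in units of the noise that the whole profile creates. Let

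$$\Phi(\mathbf x)=\sum_{\mathbb G\subseteq[\![N]\!]}T^{|\mathbb G|/2}\operatorname{vol}\big(\mathbf B(\mathbf x)_{\mathbb G}\big),\qquad \Phi^*=\max_{\mathbf x\in\mathbb X}\Phi(\mathbf x).\tag{3}$$

Only sets with $|\mathbb G|\le T$ contribute to the sum.

**Theorem 1.** *Let $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2<1$. Every DAPC as in Section II-A satisfies*

$$\log\Phi^*-\mathcal O(T)\;\le\;\log M^*\;\le\;\log\Phi^*+\mathcal O\big(T(\log L)^2\big).\tag{4}$$

*In particular, if $T\to\infty$ and $K,N\le T^{\mathcal O(1)}$, then*

$$\mathbb C_{\rm I}=\liminf_{N\to\infty}\frac{\log\Phi^*}{T\log T},\tag{5}$$

*and no larger rate is achievable for any fixed $\varepsilon_1,\varepsilon_2$ with $\varepsilon_1+\varepsilon_2<1$.*

*Proof.* The two inequalities in (4) are proved in Subsections III-B and III-C. If $K,N\le T^{\mathcal O(1)}$, then $(\log L)^2=o(\log T)$, and the remaining claims follow. ∎

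Two features of the formula deserve comment. Both are verified in Appendix E.

**Release Profile:** The maximization in (3) is needed. Let $\mathbf A=[\mathbf I_T\ \ \mathbf J_{T\times f}]$ with $f=\lceil T^l\rceil$ and $0<l<1$. Its capacity is $1/2$, and it is reached by never releasing the last $f$ types. In (5), profiles with equal entries give at most $(1-l)/2$, because these types mask the others.

**Spare Molecule Types:** If $N=\mathcal O(T)$, then $\Phi(\mathbf x)$ is within a factor $2^{\mathcal O(T)}$ of $\det(\mathbf I+T\mathbf B\mathbf B^\top)^{1/2}$, where $\mathbf B=\mathbf B(\mathbf x)$. In general, this quantity is at most $\mathcal O(K)^{T/2}$. It therefore misses the gain from having more molecule types than dimensions, which is the second term in (6) below.

We now return to the parameters of [13]. Condition C4 of that paper takes the Gram matrix of the $T$ columns of $\bar{\mathbf A}$ with the largest volume. It requires each column of this Gram matrix to be orthogonal to all but $o(T)$ of the others.

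**Corollary 1 (Sharp Capacity Bounds).** *Let $K=\Theta(N^\kappa)$, $T=\Theta(K^\tau)$ and $F=\mathcal O(T^l)$, with $\kappa,\tau\in(0,1]$ and $l\in[0,1)$.*

*(a) We have*

$$\mathbb C_{\rm I}\le\frac1{2\tau}+\frac12\min\Big\{l,\ \frac1{\kappa\tau}-1\Big\}.\tag{6}$$

*(b) If $\mathbf A$ has integer entries, then $\mathbb C_{\rm I}\ge(1-l)/2$.*

*(c) For all $\kappa,\tau,l$, each of these two bounds is attained by binary matrices that satisfy C4.*

*(d) For every integer $m\ge1$, there are real matrices with $\kappa=\tau=1$ and $l=0$ that satisfy C4 and have $\mathbb C_{\rm I}\le1/m$.*

*Proof.* See Appendix E. ∎

The restriction on $\tau$ in [13] is $\tau=1$ for $\kappa=1$, and $1/\tau\le\kappa+l$ for $\kappa<1$. In that range, (6) lowers the upper bound in (1) from $3/2+l$ to $1/2$, and from $1/2+\kappa+3l$ to at most $\kappa/2+l$, respectively. Part (d) with $m=5$ contradicts the lower bound $1/4$ that (1) gives for these matrices. The rate analysis in [13, App. B] needs a lower bound on a Gram determinant, but bounds it only from above.

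**Corollary 2 (Random Affinity Matrices).** *Let $K=\lceil N^\kappa\rceil$ with $0<\kappa<1$. Let the entries of $\mathbf A$ be independent Bernoulli$(p)$ variables, known at both ends, with $p\le1/2$ and $Np=\Theta(K^l)$ for some $0<l\le1/\kappa$. For fixed $\varepsilon_1+\varepsilon_2<1$, we have $T/K\to1$ and*

$$\frac{\log M^*}{T\log T}\to\frac12+\frac12\min\Big\{l,\ \frac1\kappa-1\Big\}$$

*in probability. For constant $p$, this means $M^*=N^{(1/2+o(1))K}$.*

*Proof.* See Appendix F. ∎

### B. Achievability

The proof has two steps.

- **Step 1:** We pack the image of a box of inputs, and thin the packing so that nearby points lie almost on a common sphere.
- **Step 2:** We construct a decoder with one test per distance scale and bound its errors.

**Affine Codebook Construction:** Fix $\mathbf x$ with $\Phi(\mathbf x)=\Phi^*$, and let $\mathbf D=\operatorname{diag}(\boldsymbol\mu(\mathbf x))$. We use only inputs $\mathbf c$ with $0\le\mathbf c\le\mathbf x$, all of which belong to $\mathbb X$. Their images $\mathbf z=\mathbf D^{-1/2}\bar{\mathbf A}\mathbf c$ fill the zonotope $\mathbb K=\mathbf B(\mathbf x)[0,1]^N$. It lies in the range of $\mathbf D^{-1/2}\bar{\mathbf A}$, which we identify with $\mathbb R^T$. Let $\mathcal S$ be the unit ball of this space.

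**Lemma 1 (Volume of the Thickened Zonotope).** $\operatorname{Vol}(\mathbb K+\mathcal S)\ge5^{-T}\Phi(\mathbf x)\operatorname{Vol}(\mathcal S)$.

**Lemma 2 (Clustering).** *Let $\mathbb S\subset\mathbb R^T$ be finite, $s>0$, and $m\ge1$ an integer. There is a subset with at least $5^{-T/m}|\mathbb S|$ points that splits into clusters as follows. Each cluster lies within distance $2ms$ of a center, and points in different clusters are more than $s$ apart.*

The proofs are in Appendices A and B. Put

$$s_0=\frac{1000}{\min\{\varepsilon_1,\varepsilon_2\}},\qquad s_j=s_{j-1}^{3/2},\qquad R_j=2^{j+1}s_j ,$$

and let $j^*\ge 0$ be the least index with $s_{j^*}\ge s_0\sqrt T$. Note that $s_j\ge8^js_0$.

Start with a maximal $s_0$-separated set $\mathbb S_0\subseteq\mathbb K$. For $j=1,\dots,j^*$, obtain $\mathbb S_j\subseteq\mathbb S_{j-1}$ by two operations.

1. Apply Lemma 2 with $s=s_j$ and $m=2^j$. Write $\boldsymbol\nu_j(\mathbf z)$ for the center of the cluster of $\mathbf z$, so that $\|\mathbf z-\boldsymbol\nu_j(\mathbf z)\|\le R_j$.
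2. In each cluster, fix a most frequent value of $\lfloor\|\mathbf z-\boldsymbol\nu_j(\mathbf z)\|^2\rfloor$ and keep only the points with this value.

The affine codebook is $\mathbb S_{j^*}$.

**Rate Analysis:** The balls of radius $s_0+1$ around $\mathbb S_0$ cover $\mathbb K+\mathcal S$. By Lemma 1, $|\mathbb S_0|\ge(5s_0+5)^{-T}\Phi^*$.

All applications of Lemma 2 together lose a factor of at most $5^{T\sum_j2^{-j}}\le5^T$. The second operation at level $j$ loses a factor of at most $R_j^2+1\le s_j^5$. Since $\prod_{j\le j^*}s_j\le s_{j^*}^3$ and $s_{j^*}\le(s_0\sqrt T)^{3/2}$, we get

$$|\mathbb S_{j^*}|\ge(25s_0+25)^{-T}(s_0\sqrt T)^{-23}\,\Phi^*=2^{-\mathcal O(T)}\Phi^*.\tag{7}$$

**Encoding:** For each $\mathbf z\in\mathbb S_{j^*}$, fix one input $\mathbf c$ with $0\le\mathbf c\le\mathbf x$ and image $\mathbf z$.

**Decoding:** Let $\bar{\mathbf Y}$ be the orthogonal projection of $\mathbf D^{-1/2}(\mathbf Y-\boldsymbol\lambda)$ onto the range of $\mathbf D^{-1/2}\bar{\mathbf A}$. If the codeword with image $\mathbf z'$ is sent, then $\bar{\mathbf Y}$ has mean $\mathbf z'$. The counts are independent and have variances at most $\mu_k(\mathbf x)$. Hence, for all $\mathbf u$ in this range,

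$$\operatorname{Var}\langle\bar{\mathbf Y},\mathbf u\rangle\le\|\mathbf u\|^2,\qquad\mathbb E\|\bar{\mathbf Y}-\mathbf z'\|^2\le T.\tag{8}$$

The decoder accepts $\mathbf z$ if $\|\bar{\mathbf Y}-\mathbf z\|\le s_{j^*}/2$ and

$$Z_j\triangleq\langle\bar{\mathbf Y}-\mathbf z,\ \mathbf z-\boldsymbol\nu_j(\mathbf z)\rangle\ge-s_{j-1}^2/5\qquad\text{for all }j\in[\![j^*]\!].$$

By (8), $\operatorname{Var}Z_j\le R_j^2$ under every codeword. By Chebyshev's inequality, $Z_j$ deviates from its mean by $s_{j-1}^2/5$ or more with probability at most

$$\frac{25R_j^2}{s_{j-1}^4}=\frac{100\cdot4^j}{s_{j-1}}\le\frac{800\cdot2^{-j}}{s_0}.\tag{9}$$

**Calculation of Type I Error:** Suppose $\mathbf z$ is sent. By (8) and Markov's inequality, the distance test fails with probability at most $4T/s_{j^*}^2\le4/s_0^2$. Every $Z_j$ has mean zero. By (9), the total error is at most $4/s_0^2+800/s_0\le\varepsilon_1$.

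**Calculation of Type II Error:** Suppose $\mathbf z'\ne\mathbf z$ is sent. If $\|\mathbf z'-\mathbf z\|\ge s_{j^*}$, acceptance requires $\|\bar{\mathbf Y}-\mathbf z'\|\ge s_{j^*}/2$. This has probability at most $4/s_0^2\le\varepsilon_2$.

Otherwise, $s_{j-1}\le\|\mathbf z'-\mathbf z\|<s_j$ for some $j\in[\![j^*]\!]$. The two points then share a cluster at level $j$, with center $\boldsymbol\nu$, and their squared distances to $\boldsymbol\nu$ differ by less than one. Thus

$$\mathbb EZ_j=\tfrac12\big(\|\mathbf z'-\boldsymbol\nu\|^2-\|\mathbf z-\boldsymbol\nu\|^2-\|\mathbf z'-\mathbf z\|^2\big)\le\tfrac12(1-s_{j-1}^2)\le-\tfrac25s_{j-1}^2 .$$

By (9), test $j$ is passed with probability at most $400/s_0\le\varepsilon_2$. Together with (7), this proves the lower bound in (4).

### C. Upper Bound (Converse Proof)

The converse also has two steps.

- **Step 1:** We split the inputs into few convex classes, on each of which every receptor has nearly constant noise.
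- **Step 2:** We bound the number of codewords in one class in terms of $\Phi^*$.

**Lemma 3 (Number of Intensity Profiles).** *There are a number $1\le\gamma=\mathcal O(L^3)$ and a set of $2^{\mathcal O(T(\log L)^2)}$ positive vectors $\mathbf d\in\mathbb R^K$ such that the classes*

$$\mathbb X_{\mathbf d}=\{\mathbf x\in\mathbb X:\ \mathbf d/\gamma\le\boldsymbol\mu(\mathbf x)\le\mathbf d\}$$

*cover $\mathbb X$.*

**Lemma 4 (Packing a Convex Class).** *Let $\mathbb P\subset\mathbb R_+^N$ be non-empty, compact and convex. For $\mathbf H\in\mathbb R^{T\times N}$, put*

$$\phi(\mathbf x)=\sum_{\mathbb G}T^{|\mathbb G|/2}\operatorname{vol}(\mathbf H_{\mathbb G})\prod_{n\in\mathbb G}x_n .$$

*For $0<s\le1$, every $s$-separated subset of $\mathbf H\mathbb P$ has at most $(12\sqrt L/s)^T\max_{\mathbb P}\phi$ points.*

The proofs are in Appendices C and D.

Consider any code and put $\delta=1-\varepsilon_1-\varepsilon_2$. Let $\mathbf c,\mathbf c'$ be the codewords of two different messages. The decoding set of either message shows that their output laws have total variation distance at least $\delta$. The Bhattacharyya coefficient of these laws is $e^{-h^2/2}$, where

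$$h=\big\|\sqrt{\boldsymbol\mu(\mathbf c)}-\sqrt{\boldsymbol\mu(\mathbf c')}\big\|.$$

The total variation distance is therefore at most $\sqrt{1-e^{-h^2}}\le h$, and so $h\ge\delta$.

Now suppose $\mathbf c,\mathbf c'\in\mathbb X_{\mathbf d}$, and let $\mathbf H=\operatorname{diag}(\mathbf d)^{-1/2}\bar{\mathbf A}$. We identify its range with $\mathbb R^T$. Both intensity vectors are at least $\mathbf d/\gamma$, so

$$\delta^2\le\sum_k\frac{(\mu_k(\mathbf c)-\mu_k(\mathbf c'))^2}{\big(\sqrt{\mu_k(\mathbf c)}+\sqrt{\mu_k(\mathbf c')}\big)^2}\le\gamma\,\|\mathbf H(\mathbf c-\mathbf c')\|^2 .$$

The images of the codewords in $\mathbb X_{\mathbf d}$ are thus $\delta/\sqrt\gamma$-separated.

The class $\mathbb X_{\mathbf d}$ is compact and convex. For $\mathbf x\in\mathbb X_{\mathbf d}$ we have $\operatorname{diag}(\mathbf d)^{-1}\preceq\operatorname{diag}(\boldsymbol\mu(\mathbf x))^{-1}$. Since the determinant is monotone on positive semidefinite matrices, a termwise comparison gives $\phi(\mathbf x)\le\Phi(\mathbf x)\le\Phi^*$.

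By Lemma 4, each class contains at most $(12\sqrt{\gamma L}/\delta)^T\Phi^*=2^{\mathcal O(T\log L)}\Phi^*$ codewords. Summing over the classes of Lemma 3 proves the upper bound in (4).

## IV. Conclusion

We determined the identification capacity of the DAPC for all affinity matrices with non-zero entries between fixed positive constants and with dimensions polynomial in the rank. The formula shows that spare molecule types can increase the capacity, and that it can be necessary to leave some types unused. It yields sharp bounds in terms of dimensions and sparsity, and random binary arrays attain the upper one in the range of Corollary 2. We leave open the exact order of the remainder in (4), an efficient algorithm for the maximization in (3), and efficient encoding.

## Appendix A: Volume of the Thickened Zonotope

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$. Adding a segment $[0,\mathbf b]$ to a convex body increases its volume by $\|\mathbf b\|$ times the volume of its projection onto $\mathbf b^\perp$. Induction on the number of columns gives the Steiner formula for zonotopes,

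$$\operatorname{Vol}(\mathbb K+\mathcal S)=\sum_{|\mathbb G|\le T}\omega_{T-|\mathbb G|}\operatorname{vol}(\mathbf B(\mathbf x)_{\mathbb G}).$$

A ball lies in the product of its projections onto two complementary coordinate subspaces, so $\omega_T\le\omega_{T-j}\omega_j$. For $1\le j\le T$, we also have $\omega_j\le(2\pi e/j)^{j/2}$ and $(j/T)^{j/2}\ge e^{-T/(2e)}$. Hence

$$\omega_{T-j}/\omega_T\ge\big(\sqrt{2\pi e}\,e^{1/(2e)}\big)^{-T}T^{j/2}\ge5^{-T}T^{j/2}.$$

This also holds for $j=0$. Summing over $\mathbb G$ proves Lemma 1. ∎

## Appendix B: Proof of Lemma 2

Let $n(\boldsymbol\nu,r)$ count the points of $\mathbb S$ within distance $r$ of $\boldsymbol\nu$. Choose $\boldsymbol\nu\in\mathbb S$ to maximize $n(\boldsymbol\nu,ms)$.

Among the points within distance $2ms$ of $\boldsymbol\nu$, take a maximal $ms$-separated subset. By comparing volumes, it has at most $5^T$ elements. The balls of radius $ms$ around these elements cover all those points, so $n(\boldsymbol\nu,2ms)\le5^Tn(\boldsymbol\nu,ms)$. Hence some $i\in\{m,\dots,2m-1\}$ satisfies

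$$n(\boldsymbol\nu,(i+1)s)\le5^{T/m}\,n(\boldsymbol\nu,is).$$

Make the points within distance $is$ of $\boldsymbol\nu$ a cluster, remove all points within distance $(i+1)s$, and repeat with the remaining set. Each round keeps at least a fraction $5^{-T/m}$ of what it removes. All remaining points are more than $s$ away from the new cluster. ∎

## Appendix C: Number of Intensity Profiles

Throughout this appendix, $\mathbf M$ is a submatrix of $\bar{\mathbf A}$, and $\alpha=a_{\max}/a_{\min}$.

We start with an observation. If some rows span the row space of a matrix, then every non-zero column has a non-zero entry in one of these rows. Consequently, if $\mathbf M$ has rank at most $r$ and no zero column, then

$$\mathbf x\ge0,\quad\mathbf M\mathbf x\le\theta\quad\Longrightarrow\quad\|\mathbf x\|_1\le r\theta/a_{\min}.\tag{10}$$

The first lemma describes the response to an input of small total mass.

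**Lemma 5 (Sampling).** *For every $\mathbf M$ and $r\ge0$, there is a set of at most $e^{8\alpha r}$ vectors with the following property. For each $\mathbf y\ge0$ with $\|\mathbf y\|_1\le4r/a_{\min}$, some $\mathbf g$ in the set satisfies*

$$\mathbf M\mathbf y\le\mathbf g\le4\mathbf M\mathbf y+4L^2 .$$

*Proof.* Draw independent $\xi_n\sim\operatorname{Pois}(a_{\max}y_n/L)$, and put $\mathbf S=\mathbf M\boldsymbol\xi/a_{\max}$. Then $m_k\triangleq\mathbb ES_k=(\mathbf M\mathbf y)_k/L$.

For $u\in[0,1]$, we have $e^u-1\le2u$ and $1-e^{-u}\ge u/2$. The entries of $\mathbf M/a_{\max}$ lie in $[0,1]$, so $\mathbb Ee^{S_k}\le e^{2m_k}$ and $\mathbb Ee^{-S_k}\le e^{-m_k/2}$. By Markov's inequality, the bounds

$$m_k/2-L\le S_k\le2m_k+L$$

hold for all $k$ with probability at least $1-2Ke^{-L}\ge3/4$. Also, $\|\boldsymbol\xi\|_1\le8\alpha r/L$ with probability at least $1/2$.

Fix a $\boldsymbol\xi$ with both properties and put $g_k=2L(S_k+L)$. This vector satisfies the claim and depends only on $\boldsymbol\xi$. The number of possible $\boldsymbol\xi$ is at most $(N+1)^{8\alpha r/L}\le e^{8\alpha r}$. ∎

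The second lemma locates the weakly excited receptors for an input of any mass.

**Lemma 6 (Threshold Sets).** *If $\mathbf M$ has rank $r$, there is a family of at most $(33e^{8\alpha}L^2)^r$ row sets with the following property. For each $\mathbf x\ge0$, some $\mathbb U$ in the family satisfies*

$$\{k:(\mathbf M\mathbf x)_k\le1\}\subseteq\mathbb U\subseteq\{k:(\mathbf M\mathbf x)_k\le2\}.$$

*Proof.* Let $\mathbb I$ be the set on the left. We first replace $\mathbf x$ by a vector of small mass.

Let $\mathbb F$ consist of the columns with a non-zero entry in some row of $\mathbb I$. By (10), $\sum_{n\in\mathbb F}x_n\le r/a_{\min}$. Choose a set $\mathbb G$ of at most $r$ columns outside $\mathbb F$ that span all columns outside $\mathbb F$. Define $y_n=x_n$ on $\mathbb F$, $y_n=3/a_{\min}$ on $\mathbb G$, and $y_n=0$ elsewhere. Then $\|\mathbf y\|_1\le4r/a_{\min}$.

If row $k$ has a non-zero entry outside $\mathbb F$, it has one in $\mathbb G$, and so $(\mathbf M\mathbf y)_k\ge3$. For every other row, including all rows of $\mathbb I$, we have $(\mathbf M\mathbf y)_k=(\mathbf M\mathbf x)_k$. Therefore

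$$(\mathbf M\mathbf y)_k\le1\ \text{ on }\mathbb I,\qquad(\mathbf M\mathbf y)_k\le2\ \Rightarrow\ (\mathbf M\mathbf x)_k\le2.\tag{11}$$

Take $\mathbf g$ from Lemma 5 and let $\mathbb V=\{k:g_k\le8L^2\}$. There are at most $e^{8\alpha r}$ possibilities for $\mathbb V$. We have $\mathbb I\subseteq\mathbb V$, and $0\le\mathbf M\mathbf y\le8L^2$ on $\mathbb V$.

Restricted to the coordinates in $\mathbb V$, the range of $\mathbf M$ has dimension at most $r$. By comparing volumes, its ball of radius $8L^2$ in the maximum norm has a $\frac12$-net with at most $(1+32L^2)^r\le(33L^2)^r$ points. Fix one such net for each $\mathbb V$.

Choose a net point $\mathbf u$ within $\frac12$ of the restriction of $\mathbf M\mathbf y$, and put $\mathbb U=\{k\in\mathbb V:u_k\le3/2\}$. Both inclusions follow from (11), and $\mathbb U$ is determined by $(\mathbb V,\mathbf u)$. ∎

The third lemma treats all intensity levels together. Each bisection of the range of levels also divides the rank between the two halves.

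**Lemma 7 (Bisection).** *Put $\rho_q=4\cdot2^{2^q}$, $\beta_q=4+12qL^2$ and $\Lambda=33e^{16\alpha}L^2$. Let $\mathbf M$ have rank $r$, and let $t>0$ and $q\in\mathbb N_0$. There is a set of at most $\Lambda^{qr}$ vectors with the following property. For each $\mathbf x\ge0$ with $\mathbf M\mathbf x\le t\rho_q$, some $\mathbf w$ in the set satisfies*

$$\mathbf M\mathbf x\le\mathbf w\le\beta_q\mathbf M\mathbf x+8t .$$

*Proof.* We use induction on $q$. If $q=0$ or $r=0$, including the case of an empty matrix, the constant vector $8t$ suffices.

Let $q\ge1$ and $\theta=t\rho_{q-1}/2$. Apply Lemma 6 to $\mathbf x/\theta$ to obtain $\mathbb U$. List first the rows in $\mathbb U$, and list first the columns that have a non-zero entry in these rows. Then

$$\mathbf M=\begin{pmatrix}\mathbf M_1&\mathbf 0\\ \mathbf M_3&\mathbf M_2\end{pmatrix},\qquad\mathbf x=\begin{pmatrix}\mathbf x_1\\ \mathbf x_2\end{pmatrix},\qquad\operatorname{rank}\mathbf M_1+\operatorname{rank}\mathbf M_2\le r .$$

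The blocks depend only on $\mathbb U$. We treat each of them in turn.

- We have $\mathbf M_1\mathbf x_1\le2\theta=t\rho_{q-1}$. The induction hypothesis for $(\mathbf M_1,t)$ gives a vector $\mathbf w_1$.
- We have $\mathbf M_2\mathbf x_2\le t\rho_q\le\theta\rho_{q-1}$. The induction hypothesis for $(\mathbf M_2,\theta)$ gives a vector $\mathbf w_2$.
- The matrix $\mathbf M_1$ has no zero column, so (10) yields $\|\mathbf x_1/\theta\|_1\le2r/a_{\min}$. Lemma 5 for $\mathbf M_3$ gives $\mathbf g$ with $\mathbf M_3\mathbf x_1\le\theta\mathbf g\le4\mathbf M_3\mathbf x_1+4L^2\theta$.

Put $\mathbf w=(\mathbf w_1,\ \mathbf w_2+\theta\mathbf g)$. Then $\mathbf w\ge\mathbf M\mathbf x$, and the upper bound holds on $\mathbb U$ by induction. For $k\notin\mathbb U$, we have $(\mathbf M\mathbf x)_k>\theta$. Since $\beta_{q-1}\ge4$,

$$w_k\le\beta_{q-1}(\mathbf M\mathbf x)_k+(8+4L^2)\theta\le\beta_q(\mathbf M\mathbf x)_k .$$

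There are at most $\Lambda^r$ choices of $(\mathbb U,\mathbf g)$. Given $\mathbb U$, the rank inequality leaves at most $\Lambda^{(q-1)r}$ choices of $(\mathbf w_1,\mathbf w_2)$. ∎

*Proof of Lemma 3.* Apply Lemma 7 to $\bar{\mathbf A}$ with $t=1$ and the least $q$ such that $\rho_q\ge a_{\max}C_{\max}N$. Then $q=\mathcal O(\log L)$, and $\bar{\mathbf A}\mathbf x\le\rho_q$ on all of $\mathbb X$. The vector $\mathbf d=\mathbf w+\boldsymbol\lambda$ satisfies

$$\boldsymbol\mu(\mathbf x)\le\mathbf d\le(\beta_q+8/\lambda_{\min})\,\boldsymbol\mu(\mathbf x).$$

We may therefore take $\gamma=\beta_q+8/\lambda_{\min}=\mathcal O(L^3)$. The number of vectors is at most $\Lambda^{qT}=2^{\mathcal O(T(\log L)^2)}$. ∎

## Appendix D: Packing a Convex Class

Let $\mathbf h_n$ be the columns of $\mathbf H$. Zero columns affect neither $\mathbf H\mathbb P$ nor $\phi$, and we omit them from all sums.

**Choice of a Norm:** For $\mathbf x\in\mathbb P$ and a symmetric positive definite $T\times T$ matrix $\mathbf U$, define

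$$\psi(\mathbf x,\mathbf U)=\sqrt T\sum_nx_n\|\mathbf U\mathbf h_n\|+\psi_0(\mathbf U),\qquad\psi_0(\mathbf U)=\tfrac12\|\mathbf U\|_F^2-\ln\det\mathbf U .$$

This function is affine in $\mathbf x$ and convex in $\mathbf U$. The set $\mathbb O=\{\mathbf U:\psi_0(\mathbf U)\le\max_{\mathbf x\in\mathbb P}\psi(\mathbf x,\mathbf I)\}$ is compact and convex, and it contains $\mathbf I$.

By the minimax theorem [21], a continuous concave–convex function on a product of compact convex sets has a saddle point. Let $(\mathbf x^*,\mathbf U)$ be a saddle point on $\mathbb P\times\mathbb O$. Outside $\mathbb O$ we have $\psi(\mathbf x^*,\cdot)>\psi(\mathbf x^*,\mathbf I)$. Hence $\mathbf U$ minimizes $\psi(\mathbf x^*,\cdot)$ over all positive definite matrices.

Write $\psi(\mathbf x^*,\cdot)$ as a function of $\mathbf U^2$ and set its derivative to zero. This gives

$$\mathbf U^{-2}=\mathbf I+\sqrt T\sum_nx_n^*\,\frac{\mathbf h_n\mathbf h_n^\top}{\|\mathbf U\mathbf h_n\|}.\tag{12}$$

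In particular, $\mathbf U^{-1}\succeq\mathbf I$. Multiplying (12) by $\mathbf U^2$ and taking the trace shows that $\sum_nx_n^*\|\mathbf U\mathbf h_n\|\le\sqrt T$. Since $\mathbf x^*$ maximizes $\psi(\cdot,\mathbf U)$,

$$\sum_nx_n\|\mathbf U\mathbf h_n\|\le\sqrt T\qquad\text{for all }\mathbf x\in\mathbb P.\tag{13}$$

**Bound on the Determinant:** All eigenvalues of $\mathbf U^{-1}$ are at least one. It therefore expands volumes of any dimension by a factor of at most $\det\mathbf U^{-1}$. With Hadamard's inequality, this gives

$$\operatorname{vol}(\mathbf H_{\mathbb G})\le\det\mathbf U^{-1}\prod_{n\in\mathbb G}\|\mathbf U\mathbf h_n\| .$$

Applying (2) to (12), we obtain

$$(\det\mathbf U^{-1})^2=\sum_{\mathbb G}\operatorname{vol}(\mathbf H_{\mathbb G})^2\prod_{n\in\mathbb G}\frac{\sqrt Tx_n^*}{\|\mathbf U\mathbf h_n\|}\le\det\mathbf U^{-1}\cdot\phi(\mathbf x^*).$$

Thus $\det\mathbf U^{-1}\le\max_{\mathbb P}\phi$.

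**Covering:** By (13), every point of $\mathbf U\mathbf H\mathbb P$ is a convex combination of $\mathbf 0$ and the vectors $\sqrt T\,\mathbf U\mathbf h_n/\|\mathbf U\mathbf h_n\|$. Let $m=\lfloor T/L\rfloor$.

If $m\ge1$, draw $m$ of these vectors independently, with the weights of the combination as probabilities. Their average has mean squared distance at most $T/m\le2L$ from the point, and it takes at most $(N+1)^m\le e^T$ values. If $m=0$, the point lies within $\sqrt T\le\sqrt L$ of the origin.

In both cases, $\mathbf H\mathbb P$ is covered by at most $e^T$ translates of the ellipsoid $\mathcal E=\sqrt{2L}\,\mathbf U^{-1}\mathcal S$, which contains $\mathcal S$.

Take $s$-separated points in one translate of $\mathcal E$. The balls of radius $s/2$ around them have disjoint interiors and lie in a translate of $\frac32\mathcal E$. There are therefore at most $(3\sqrt{2L}/s)^T\det\mathbf U^{-1}$ such points. Since $3e\sqrt2<12$, Lemma 4 follows. ∎

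## Appendix E: Derivation of the Sharp Bounds

Let $K'$ and $N'$ count the non-zero rows and columns of $\mathbf A$. By the observation before (10), $T\le N'\le\min\{N,TF\}$. Put $C_0=\min\{C_{\max},C_{\rm avg}\}$, and abbreviate $\mathbf B=\mathbf B(\mathbf x)$. For every $\mathbf x\in\mathbb X$,

$$\|\mathbf B\|_F^2=\sum_{k,n}\frac{(\bar a_{k,n}x_n)^2}{\mu_k(\mathbf x)}\le a_{\max}C_{\max}K'.\tag{14}$$

At most $(eN'/T)^T$ sets $\mathbb G$ contribute to $\Phi(\mathbf x)$. By (2) and the Cauchy–Schwarz inequality,

$$\det(\mathbf I+T\mathbf B\mathbf B^\top)\le\Phi(\mathbf x)^2\le(eN'/T)^T\det(\mathbf I+T\mathbf B\mathbf B^\top).\tag{15}$$

Suppose that $\mathbf A-\mathbf A^0$ has rank at most $r$. Let $\mathbf B^0=\operatorname{diag}(\boldsymbol\mu(\mathbf x))^{-1/2}\mathbf A^0\operatorname{diag}(\mathbf v)\operatorname{diag}(\mathbf x)$, where $\boldsymbol\mu$ is still defined by $\mathbf A$. Weyl's inequality for singular values gives $\sigma_{i+r}(\mathbf B)\le\sigma_i(\mathbf B^0)$. As $\mathbf B$ has at most $T$ non-zero singular values, the inequality of arithmetic and geometric means yields

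$$\det(\mathbf I+T\mathbf B\mathbf B^\top)\le\big(1+T\|\mathbf B\|_F^2\big)^r\big(1+\|\mathbf B^0\|_F^2\big)^T.\tag{16}$$

**Part (a):** Taking $\mathbf A^0=\mathbf A$ and $r=0$ in (14)–(16), we get, for every matrix,

$$\log\Phi^*\le\frac T2\log\big(K'\min\{F,N/T\}\big)+\mathcal O(T).\tag{17}$$

Now (5) gives (6). The same inequalities prove the comment on spare molecule types.

**Part (b):** At $\mathbf x=C_0\mathbf 1$, all intensities are $\mathcal O(F)$. The matrix $\mathbf A$ has a non-singular $T\times T$ submatrix, and its determinant is a non-zero integer. For its column set $\mathbb G$, the Cauchy–Binet formula gives $\operatorname{vol}(\mathbf B_{\mathbb G})\ge(c/F)^{T/2}$. Hence $\Phi^*\ge(cT/F)^{T/2}$.

**Part (c):** Let $K=\lceil N^\kappa\rceil$ and $T=\lceil K^\tau\rceil$. We pad the matrices below with zero rows and columns. In each case, the Gram matrix in C4 is block diagonal with blocks of size $o(T)$, so C4 holds.

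For the upper bound, take $T$ diagonal blocks $\mathbf J_{u\times f}$, where $u=\lfloor K/T\rfloor$ and $f=\lfloor\min\{T^l,N/T\}\rfloor$. At $\mathbf x=C_0\mathbf 1$, each non-zero column of $\mathbf B$ has squared norm at least $cu/f$, and columns from different blocks are orthogonal. There are $f^T$ ways to choose one column per block. Thus

$$\Phi^*\ge T^{T/2}f^T(cu/f)^{T/2}=(cTuf)^{T/2},$$

which matches (6).

For the lower bound with $l=0$, take $\mathbf I_T$ and use (17). For $0<l<1$, let $f=\lceil T^l\rceil$. Take $\lfloor T/f\rfloor$ diagonal blocks $\mathbf J_{f\times f}-\mathbf I_f$, and complete them to rank $T$ with an identity block of size less than $f$. Let $\mathbf A^0$ equal $-\mathbf I_f$ on the blocks of the first kind and zero elsewhere. Then $r\le T/f+f=o(T)$.

Consider a block of the first kind, and let $S$ be the sum of $v_nx_n$ over its columns. Each of its rows satisfies $\mu_k\ge S-v_kx_k+\lambda_{\min}\ge cS$, because $v_kx_k\le v_{\max}C_{\max}$. The block therefore contributes $\sum_k(v_kx_k)^2/\mu_k=\mathcal O(1)$ to $\|\mathbf B^0\|_F^2$. So $\|\mathbf B^0\|_F^2=\mathcal O(T/f)$ for every $\mathbf x$. With $N'=T$, (14)–(16) give $\mathbb C_{\rm I}\le(1-l)/2$.

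**Part (d):** Consider the infinite block diagonal matrix with blocks $\mathbf J_{m\times m}+2^{-j}\mathbf I_m$, $j=1,2,\dots$. Let $\mathbf A$ be its leading $N\times N$ submatrix. It is positive definite, so $T=K=N$. Its non-zero entries lie in $[1,3/2]$ and do not change with $N$. We have $F\le m$, and C4 holds.

Let $\mathbf A^0$ consist of the terms $2^{-j}\mathbf I_m$. Then $r=\lceil T/m\rceil$ and $\|\mathbf B^0\|_F^2=\mathcal O(m)$. For fixed $m$, (14)–(16) give $\log\Phi^*\le(T/m)\log T+\mathcal O(T)$. This completes the proof of Corollary 1. ∎

**The Masking Example:** Let $\mathbf A=[\mathbf I_T\ \ \mathbf J_{T\times f}]$, so that $N\le2T$. The profile $(C_0\mathbf 1,\mathbf 0)$ gives $\Phi\ge(cT)^{T/2}$. Together with (17), this shows that $\mathbb C_{\rm I}=1/2$.

For a profile $x\mathbf 1$, take $\mathbf A^0=[\mathbf I_T\ \ \mathbf 0]$ and $r=1$. Since $\mu_k\ge cxf$, we have $\|\mathbf B^0\|_F^2=\mathcal O(T/f)$. By (14)–(16), $\Phi(x\mathbf 1)\le2^{\mathcal O(T)}(T/f)^{T/2}$.

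## Appendix F: Random Affinity Matrices

Let $f=Np$. By Chernoff bounds, the following holds with probability tending to one: every row has between $f/2$ and $2f$ ones, and every column has at most $6Kp+2\log N$ ones.

Put $\mathbf E=\mathbf A-p\mathbf J$ and $\boldsymbol\Delta=\mathbf E\mathbf E^\top/(f(1-p))-\mathbf I$. The off-diagonal entries of $\boldsymbol\Delta$ have second moment $1/N$, and the diagonal entries have second moment at most $2/f$. Hence

$$\mathbb E\|\boldsymbol\Delta\|_F^2\le K^2/N+2K/f=o(K).$$

By Markov's inequality, with probability tending to one, only $o(K)$ eigenvalues of $\boldsymbol\Delta$ lie below $-1/2$. Then all but $o(K)$ singular values of $\mathbf E$ are at least $\sqrt f/2$. The same is true for $\mathbf A$, which differs from $\mathbf E$ by a matrix of rank one. In particular, $T=K-o(K)$.

On these events, take $\mathbf x=C_0\mathbf 1$. All intensities are $\Theta(f)$, so $K-o(K)$ singular values of $\mathbf B=\mathbf B(\mathbf x)$ are at least $c$. Its columns have norm at most some $b$ with $b^2=\mathcal O(K/N+(\log N)/f)$. By Hadamard's inequality, $\operatorname{vol}(\mathbf B_{\mathbb G})\le b^{|\mathbb G|}$. Using (2), we obtain

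$$\Phi(\mathbf x)\ge\sum_{\mathbb G}\Big(\frac{\sqrt T}{b}\Big)^{|\mathbb G|}\operatorname{vol}(\mathbf B_{\mathbb G})^2=\det\Big(\mathbf I+\frac{\sqrt T}{b}\mathbf B\mathbf B^\top\Big)\ge\Big(\frac{c^2\sqrt T}{b}\Big)^{K-o(K)}.$$

Therefore

$$\log\Phi^*\ge\Big(\frac12+\frac12\min\Big\{l,\frac1\kappa-1\Big\}-o(1)\Big)K\log K .$$

The matching upper bound is (17) with $F\le2f$. The constants in (4) do not depend on the realization of $\mathbf A$, so Corollary 2 follows. ∎
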